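# Polynomial extrapolation of learning curves via functional inequalities for sample weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the risk of a model trained on $N$ observations can be predicted from a pilot sample of size $n\ll N$. We prove a Poincaré inequality and a moment inequality for randomly weighted samples, and use them to approximate gradient-based training by polynomial statistics of bounded degree. For $d$-dimensional inputs with subexponential marginals, and with no model for the labels, $d^{1-c}$ observations then determine the learning curve to any fixed accuracy at every $N\gtrsim d$, where $c>0$ is independent of $d$. The result covers smooth neural networks of fixed size trained for a fixed number of steps, one-pass stochastic gradient descent, and regularized support vector machines and logistic regression. We also show that the tail condition is critical: for tails $\exp(-t^{\alpha})$ with $\alpha<1$, even one gradient step cannot be predicted beyond a polylogarithmic factor.

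## 1. Introduction

A learning curve records how the risk of a trained model depends on the size of the training set. To decide whether more data are worth collecting, one has to forecast this curve. Let $X\in\mathbb R^d$ be an input and $Y$ its label. We consider risks of the form

$$\mathcal R(W,\theta)=\mathbb E[L(WX,\theta,Y)],$$

where $W\in\mathbb R^{k\times d}$ is the first layer of a network and $\theta$ collects the other parameters. An algorithm run on $N$ independent observations returns $(W_N,\theta_N)$, whose test risk is $R_N=\mathcal R(W_N,\theta_N)$. The problem is as follows:

$$\text{from }n\ll N\text{ observations, find }\widehat R_N\text{ such that }\mathbb E|\widehat R_N-R_N|\le\varepsilon. \tag{1}$$

The difficult regime is $n\ll d\lesssim N$. Suppose, for instance, that $Y$ is a random sign and $X=Yu+g$, where $u$ is an unknown random unit vector and $g$ is standard Gaussian. No classifier built from $o(d)$ observations beats chance by a fixed margin. The observable part of the error curve is therefore asymptotically flat, and the forecast has to be made before learning has begun.

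Kong and Valiant (2018) raised this question and answered it for the limit $N=\infty$ of linear models. They estimate the optimal squared error from $o(d)$ observations, and also the optimal classification error when the inputs are Gaussian and the labels are logistic. They left more general model classes and losses open, and expected that classification would require stringent assumptions on the data and labels.

We solve (1) at finite $N$ for a broad class of training algorithms, including non-convex ones. At $N\asymp d$, the quantity $R_N$ includes the effects of overfitting and of the optimization dynamics, which the best risk in the class does not describe.

### 1.1. Main idea: Differentiating with respect to sample weights

Consider first $F_N=|N^{-1}\sum_iX_i|^2$, for which

$$\mathbb EF_N=|\mathbb EX|^2+N^{-1}\operatorname{tr}\operatorname{Cov}(X).$$

The expectation is affine in $1/N$, so we can evaluate the statistic at sizes $n/2$ and $n$ and extend the line. Both values may be of order $d/n\gg1$. Their fluctuations, however, are $O(d/n^{3/2})$ under bounded fourth moments, which is small when $n\gg d^{2/3}$.

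The same procedure should work for any algorithm whose nonlinearities are polynomials, since its expected output is a polynomial in $1/N$. We therefore want to replace the nonlinearities of a given algorithm by polynomials. The obstacle is that each gradient step multiplies the approximation error by the Gram matrix $K=(\langle X_i,X_j\rangle/N)_{i,j}$. The next polynomial needs this error to be small in a high $L^q$ norm. Spectral bounds on $K$ control only $L^2$, and the error depends on the same data as $K$.

We give each observation a random weight. The weight is usually one, but with small probabilities it is zero or uniform on $[0,1]$. At weight zero an observation is independent of the trained model. The continuous part of the law lets us move from zero to one at the cost of a derivative. These derivatives are diagonal entries of a Jacobian matrix, and the Schatten norms of that matrix obey Hölder's inequality. This yields both the $L^q$ stability and the concentration needed for extrapolation.

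### 1.2. Contributions

Theorem 5 shows that any statistic built from Gram multiplications, averages and smooth coordinatewise maps can be predicted from $d^{1-c}$ observations, simultaneously for all $N\gtrsim d$. The estimator runs in time $O(nd)$. Propositions 7–9 apply this to training algorithms. Theorem 6 shows that subexponential tails are the threshold for such a result, and that $c$ must tend to zero with $\varepsilon$. Table 1 compares the scope with earlier work.

| Study | Finite $N$ | Non-convex training | No label model | Uses only $o(d)$ observations |
|---|---|---|---|---|
| Kong and Valiant (2018), squared loss | × | × | ✓ (known covariance) | ✓ |
| Kong and Valiant (2018), classification | × | × | × | ✓ |
| Celentano et al. (2021), Gerbelot et al. (2024) | ✓ | ✓ | × | × (law is given) |
| **This work** | ✓ | ✓ | ✓ | ✓ |

*Table 1. Methods for predicting risk in high dimension.*

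### 1.3. Literature review

In practice, learning curves are extrapolated by fitting a parametric form such as a power law (Cortes et al., 1993; Kaplan et al., 2020); see Viering and Loog (2023) for a survey. The forecast is valid only if the form is. Exact asymptotic theories compute the curve from a specified data distribution (Celentano et al., 2021; Gerbelot et al., 2024). The non-Gaussian formulas of Yaakoubi et al. (2026) likewise involve expectations under the full $d$-dimensional law.

A second line of work estimates population quantities from fewer observations than learning requires. Examples are noise levels (Dicker, 2014), covariance spectra (Kong and Valiant, 2017), and the property of being a halfspace under rotation invariance (Harms, 2019). Without distributional assumptions, testing halfspaces is as hard as learning them (Chen et al., 2026). The closest finite-$N$ analogue of (1) is the unseen species problem of Good and Toulmin (1956), whose prediction horizon is of order $n\log n$ (Orlitsky et al., 2016).

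Several of our tools are classical. Extrapolation in $1/N$ is the generalized jackknife (Schucany et al., 1971), and differentiation in sample weights goes back to Jaeckel (1972). Polynomial approximation and moment matching are standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011). Our description of algorithms resembles the tensor programs of Yang (2019), and polynomial iterations were analysed by Bayati et al. (2015) for matrices with independent entries. Nakakita (2025) uses Poincaré inequalities on continuous–discrete spaces to prove concentration of generalization errors. Those inequalities concern the law of the data, whereas ours concern auxiliary weights.

### 1.4. Paper organization

Section 2 fixes notation. Section 3 presents the inequalities for weighted samples and the approximation result. Section 4 gives upper and lower bounds for extrapolation, and Section 5 applies them to training algorithms. Sections 6 and 7 discuss limitations and open questions. The proofs are in the Appendix.

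## 2. Notation and definitions

An observation is a pair $(X,U)\in\mathbb R^d\times\mathbb R^r$ with $r$ fixed. We call the coordinates of $U$ *marks*. They may contain labels, initial preactivations or minibatch indicators, and may depend on $X$ arbitrarily.

**Definition 1.** For $\alpha\in(0,2]$ and $\kappa\ge1$, the class $\mathcal P_\alpha(d,\kappa)$ consists of the laws for which every mark, and $\langle e,X\rangle$ for every unit vector $e$, has $L^q$ norm at most $\kappa q^{1/\alpha}$ for all $q\ge1$.

The case $\alpha=1$ is the subexponential one. It includes isotropic log-concave inputs, inputs with bounded mean and Poincaré constant, and arbitrary mixtures of these.

A function on $\mathbb R^k$ is *regular* if it is infinitely differentiable and it and each of its derivatives grow at most polynomially. Products of vectors are taken entrywise. For a sample of size $N$, put

$$K=(\langle X_i,X_j\rangle/N)_{i,j\le N},\qquad A=\mathbf 1\mathbf 1^\top/N,\qquad \Lambda=1+d/N.$$

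**Definition 2.** An *expression* is a finite formula for a vector in $\mathbb R^N$, built by the following rules.

1. The vector of values of a mark is an expression.
2. If $v^1,\dots,v^k$ are expressions and $f$ is regular, then $f(v^1,\dots,v^k)$, applied coordinatewise, is an expression.
3. If $v$ is an expression, then so are $\mathsf Kv$ and $\mathsf Av$, whose values are $Kv$ and $Av$.

The formula does not depend on $N$, $d$ or the law. A *Gram statistic* $F_N$ is the common value of the entries of $\mathsf Av$ for an expression $v$.

For a random vector $v\in\mathbb R^N$ and a random $N\times N$ matrix $M$, define

$$\|v\|_q=\Big(\mathbb E\frac1N\sum_i|v_i|^q\Big)^{1/q},\qquad \|M\|_{S_q}=\Big(\mathbb E\frac1N\operatorname{tr}(M^\top M)^{q/2}\Big)^{1/q}.$$

Both are nondecreasing in $q$, and we take $q$ to be an even integer. We use the standard inequalities

$$\|MM'\|_{S_q}\le\|M\|_{S_{2q}}\|M'\|_{S_{2q}},\qquad \|(M_{ii})_i\|_q\le\|M\|_{S_q}.$$

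Constants may depend on the expressions involved and on other fixed parameters. They never depend on $n$, $N$, $d$ or the law.

## 3. Fundamental results for weighted samples

### 3.1. Settings

Throughout this section, the observations are i.i.d. with law in $\mathcal P_1(d,\kappa)$. For weights $m\in[0,1]^N$, define $v(m)$ by changing rule 3 to

$$(\mathsf Kv)(m)=K(m\,v(m)),\qquad(\mathsf Av)(m)=A(m\,v(m)).$$

The unweighted value is $v(\mathbf 1)$. By induction on the formula, expressions are permutation equivariant and have the following property:

$$\text{if }m_i=0,\text{ then }v_j(m)\text{ does not depend on }(X_i,U_i)\text{ for }j\ne i. \tag{2}$$

For $\delta\in(0,1/4]$, let $\nu_\delta$ be the law that puts mass $1-2\delta$ at one, mass $\delta$ at zero, and mass $\delta$ uniformly on $[0,1]$. Unless stated otherwise, the weights are i.i.d. with law $\nu_\delta$ and independent of the data. We set

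$$Jv=(\partial v_i/\partial m_j)_{i,j},\qquad [v]_q=\|v(m)\|_q+\|Jv(m)\|_{S_q}.$$

### 3.2. Functional inequalities

**Theorem 1.** Let $v$ be an expression.

(i) The common value $F$ of the entries of $(\mathsf Av)(m)$ satisfies

$$\operatorname{Var}(F)\le\delta^{-1}\mathbb E|\nabla_mF|^2\le\delta^{-1}N^{-1/2}[\mathsf Av]_4^2.$$

(ii) For $\mathsf G\in\{\mathsf K,\mathsf A\}$ and a constant $C=C(q,\kappa)$,

$$[\mathsf Gv]_q\le C\Lambda\,\delta^{-2/q}[v]_{2q}.$$

The variance in (i) is over both the data and the weights, although only the weights are differentiated. For this reason discrete labels cause no difficulty. Iterating (ii) gives the following bound.

**Corollary 2.** For each expression $v$ there is an integer $D\ge1$ such that, for all $q$ and all $s>0$,

$$[v]_q\le C(v,q,s,\kappa)\,\Lambda^D\delta^{-s}.$$

Since $s$ is arbitrary, we can remove the weights again. Write $w_v(m)=N^{-1}\sum_jm_jv_j(m)X_j$.

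**Lemma 3.** Fix $\gamma\ge1$ and suppose $d\le\gamma N$. Let the weights be i.i.d. with law $\nu_\delta$ or Bernoulli$(1-\delta)$, independently of the data. For each $v$ and $q$ there are $C,c>0$, independent of $\delta$, such that

$$\|v(\mathbf 1)\|_q\le C,\qquad\|v(m)-v(\mathbf 1)\|_q\le C\delta^c.$$

The same bounds hold for the $L^q$ norms of $|w_v(\mathbf 1)|$ and $|w_v(m)-w_v(\mathbf 1)|$, respectively.

### 3.3. Polynomial approximation

For $B\ge1$, the indicator $\chi_B=1\{|X|^2\le Bd\}$ can be computed from an observation and used as an additional mark. A *polynomial expression* is one that may use these marks and in which every $f$ is a polynomial.

**Proposition 4.** Fix $\delta,\kappa,\gamma$. For every expression $v$, every $q$ and every $\eta>0$, there are a polynomial expression $\tilde v$ and an integer $N_0$ such that $[v-\tilde v]_q\le\eta$ for all $N\ge N_0$, all $d\le\gamma N$ and all laws in $\mathcal P_1(d,\kappa)$.

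The same $\tilde v$ serves every law in the class, so an estimator can use it.

## 4. Extrapolation of learning curves

### 4.1. Extrapolation under subexponential tails

**Theorem 5.** Fix a Gram statistic $F_N$, constants $\kappa,\gamma\ge1$ and $\varepsilon>0$. There are $c\in(0,1)$ and $n_0$ with the following property. If $n\ge\max\{n_0,d^{1-c}\}$, then a randomized estimator based on $n$ observations outputs a curve $(\widehat F_N)_N$ such that, for every law in $\mathcal P_1(d,\kappa)$,

$$\sup_N\mathbb E|\widehat F_N-F_N|\le\varepsilon,\qquad\mathbb E\sup_N|\widehat F_N-\mathbb EF_N|\le\varepsilon.\tag{3}$$

Both suprema are over $N\ge\max\{n,d/\gamma\}$.

To describe the estimator, let $F_N$ be given by $\mathsf Av$. Choose a small $\delta$, and take $\tilde v$ from Proposition 4. Let $\widetilde F_N$ be the value of $\mathsf A\tilde v$ on $N$ observations with weights drawn from $\nu_\delta$. Its expectation is a polynomial in $1/N$ of degree less than a constant $p$. With $b=\lfloor n/p\rfloor$, compute $\widetilde F_{jb}$ on the first $jb$ pilot observations and return

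$$\widehat F_N=\sum_{j=1}^p\widetilde F_{jb}\prod_{\substack{1\le i\le p\\ i\ne j}}\frac{b/N-1/i}{1/j-1/i}.\tag{4}$$

A Gram multiplication is two matrix–vector products with the data matrix, so the cost is $O(nd)$.

We call a family $(F_N)$ *polynomially predictable* if the conclusion of Theorem 5 holds for it for all $\kappa,\gamma,\varepsilon$.

### 4.2. Limits of extrapolation

Both limitations already appear for one gradient step of logistic regression from zero. For $Y\in\{\pm1\}$ and $\ell(t)=\log(1+e^{-t})$, let

$$w_N=\frac1N\sum_{i=1}^NY_iX_i,\qquad R_N=\mathbb E[\ell(Y\langle w_N,X\rangle)\mid w_N].$$

**Theorem 6.** In each of the following cases there is $\varepsilon>0$ such that, for all large $d$, every estimator $\widehat R$ based on an independent pilot sample of size $n$ has $\mathbb E|\widehat R-R_d|\ge\varepsilon$ for some law in the class.

(i) The class is $\mathcal P_\alpha(d,\kappa_\alpha)$ with $\alpha\in(0,1)$, and $n\le c_\alpha d/(\log d)^{4/\alpha}$. Here $\kappa_\alpha$ and $c_\alpha>0$ are suitable constants.

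(ii) The class is $\mathcal P_2(d,4)$, and $n\le d^{1-c}$ for an arbitrary fixed $c>0$.

By Proposition 7 below, $R_N$ is polynomially predictable. Thus, within this scale of tails, polynomial extrapolation at every accuracy is possible exactly when $\alpha\ge1$. Part (ii) shows that no single exponent works for all $\varepsilon$, even for subgaussian inputs.

## 5. Applications to training algorithms

In this section the law of $(X,Y)$ belongs to $\mathcal P_1(d,\kappa)$, with the coordinates of $Y$ as marks.

### 5.1. Neural networks

Let $L(h,\theta,y)$ be regular, where the dimensions of $h$, $\theta$ and $y$ are fixed. This includes networks of any fixed depth and width with tanh, softplus or GELU activations, under the squared or cross-entropy loss. Fix $T$, step sizes $\eta_t$, a weight decay $\lambda\ge0$ and an initial value $\theta^1$. Let $W^1$ be any known matrix with rows of norm at most two. For $t=1,\dots,T$, set

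$$\begin{aligned}W^{t+1}&=(1-\eta_t\lambda)W^t-\frac{\eta_t}N\sum_iI_{it}\nabla_hL(W^tX_i,\theta^t,Y_i)X_i^\top,\\ \theta^{t+1}&=(1-\eta_t\lambda)\theta^t-\frac{\eta_t}N\sum_iI_{it}\nabla_\theta L(W^tX_i,\theta^t,Y_i).\end{aligned}\tag{5}$$

The vectors $(I_{it})_{t\le T}\in\{0,1\}^T$ are i.i.d. with a known law and independent of the data. Full batches, disjoint minibatches and repeated passes are all allowed.

**Proposition 7.** The training loss and the test risk of $(W^{T+1},\theta^{T+1})$ are polynomially predictable. They may be measured by $L$ or by any other regular loss $\bar L$.

### 5.2. Algorithms with an unbounded number of steps

**Proposition 8.** Let $Y\in\{\pm1\}$, let $\ell$ be convex and 1-Lipschitz, and fix $\lambda>0$. The training loss and the test risk of

$$\widehat w_N=\operatorname*{argmin}_w\ \frac1N\sum_i\ell(Y_i\langle w,X_i\rangle)+\frac\lambda2|w|^2$$

are polynomially predictable.

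This includes the soft-margin support vector machine and logistic regression, with unknown covariance and arbitrary class imbalance.

**Proposition 9.** Fix $\theta$ and $\tau>0$, and let $L$ be regular. Suppose that $\varphi(h,y)=\nabla_hL(h,\theta,y)$ is bounded and Lipschitz in $h$, uniformly over the label space. Starting from a known $V_0$ with rows of norm at most two, let

$$V_i=V_{i-1}-\frac\tau N\varphi(V_{i-1}X_i,Y_i)X_i^\top,\qquad i=1,\dots,N.$$

Then the test risk $\mathcal R(V_N,\theta)$ is polynomially predictable.

## 6. Discussion

### 6.1. Restrictions on the algorithm

Some restriction on the statistic is unavoidable. Compare $\mathcal N(0,I)$ with $\mathcal N(0,I+uu^\top)$ for a uniformly random unit vector $u$. At $N=4d$, the top sample eigenvalue tends to $9/4$ in the first model and $5/2$ in the second (Baik and Silverstein, 2006). Yet $o(d)$ observations cannot distinguish the models: their chi-squared divergence is $\mathbb E(1-\langle u,u'\rangle^2)^{-n/2}-1\to0$, where $u'$ is an independent copy of $u$.

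### 6.2. What is not covered

The exponent in Theorem 5 is not explicit and may be very small, so the theorem is a statement about sample complexity and not yet a practical method. We do not treat widths growing with $d$, ReLU activations, or optimizers such as Adam that act nonlinearly on the coordinates of $W$. The 0–1 loss is accessible only through smooth margin losses $\bar L$ that bound it from above and below.

## 7. Concluding remarks

Under subexponential tails, a pilot sample that is polynomially too small for learning still determines the outcome of training on a large sample. Heavier tails reduce the horizon to at most a polylogarithmic factor. It remains open to find the optimal exponent as a function of the accuracy and the number of steps, and to extend the result to widths proportional to $d$.

## References

- Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349.
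- Baik, J. and Silverstein, J. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.
- Bayati, M., Lelarge, M., and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25.
- Bernstein, S. (1924). Le problème de l'approximation des fonctions continues sur tout l'axe réel et l'une de ses applications. *Bull. Soc. Math. France* 52.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Celentano, M., Cheng, C., and Montanari, A. (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
- Chen, X., Ferreira Pinto Jr., R., Harms, N., Patel, S., and Servedio, R. (2026). Distribution-free halfspace testing with samples. arXiv:2608.11346.
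- Cortes, C., Jackel, L., Solla, S., Vapnik, V., and Denker, J. (1993). Learning curves: asymptotic values and rate of convergence. *NIPS*.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.
- Gerbelot, C., Troiani, E., Mignacco, F., Krzakala, F., and Zdeborová, L. (2024). Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.* 6.
- Good, I. and Toulmin, G. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- Harms, N. (2019). Testing halfspaces over rotation-invariant distributions. *SODA*.
- Ingham, A. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- Jaeckel, L. (1972). The infinitesimal jackknife. Bell Laboratories memorandum.
- Kaplan, J. et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
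- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Mackey, L., Jordan, M., Chen, R., Farrell, B., and Tropp, J. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.
- Nakakita, S. (2025). Improved generalization bounds for binary linear classification via isoperimetry. arXiv:2505.16713.
- Orlitsky, A., Suresh, A., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.
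- Schucany, W., Gray, H., and Owen, D. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.
- Viering, T. and Loog, M. (2023). The shape of learning curves: a review. *IEEE Trans. Pattern Anal. Mach. Intell.* 45.
- Yaakoubi, C., Louart, C., Tiomoko, M., and Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
- Yang, G. (2019). Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.

## Appendix A. Proofs of the results in Section 3

We use two published matrix inequalities.

**Lemma 10** (Mackey et al., 2014, Corollary 7.4). If $P_i$ are independent positive semidefinite random matrices, $S=\sum_iP_i$ and $q$ is even, then

$$\mathbb E\operatorname{tr}S^q\le C_q\Big(\operatorname{tr}(\mathbb ES)^q+\sum_i\mathbb E\operatorname{tr}P_i^q\Big).$$

**Lemma 11** (a special case of Adamczak et al., 2011, Theorem 1). Let $Z_1,\dots,Z_M\in\mathbb R^M$ be independent. Suppose that $|Z_i|^2\le BM$ and $\|\langle e,Z_i\rangle\|_{L^q}\le\kappa q$ for all unit $e$ and $q\ge1$. Then $\|\sum_iZ_iZ_i^\top\|_{\rm op}\le C(\kappa,B)M$ with probability at least $1-2e^{-c\sqrt M}$.

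### A.1. Proof of Theorem 1

All quantities below have finite moments, because they are bounded by polynomials in the data uniformly in $m$.

*(Step 1: Poincaré inequality.)* Let $F^{(i)}$ be $F$ with $m_i$ set to zero. By (2), it does not depend on $(X_i,U_i,m_i)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and the Cauchy–Schwarz inequality give

$$\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2\le\sum_i\mathbb E\int_0^1(\partial_{m_i}F)^2\big|_{m_i=t}\,dt\le\delta^{-1}\mathbb E|\nabla_mF|^2.$$

The last step holds because $\nu_\delta$ dominates $\delta$ times Lebesgue measure on $[0,1]$. The matrix $J\mathsf Av=\mathbf 1(\nabla_mF)^\top$ has rank at most one, so $\|J\mathsf Av\|_{S_4}^4=N\,\mathbb E|\nabla_mF|^4$. This proves (i).

*(Step 2: The Jacobian.)* We have $\mathbb EXX^\top\preceq4\kappa^2I$. Summing over coordinates gives $\||X|^2\|_{L^q}\le4\kappa^2q^2d$. Apply Lemma 10 with $P_i=X_iX_i^\top/N$, whose sum has the same nonzero eigenvalues as $K$. It yields

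$$\|K\|_{S_q}^q\le C\big(d/N+(d/N)^q\big)\le C\Lambda^q.$$

Also $\|A\|_{S_q}\le1$. Let $h=\mathsf Gv$, and let $G\in\{K,A\}$ be the corresponding matrix. Then

$$Jh=G\operatorname{diag}(v)+G\operatorname{diag}(m)Jv.\tag{6}$$

Hölder's inequality gives $\|Jh\|_{S_q}\le C\Lambda[v]_{2q}$.

*(Step 3: The entries.)* Put $\phi_i=X_i$ if $G=K$, and $\phi_i=1\in\mathbb R$ if $G=A$. Then $h_i=\langle\phi_i,w\rangle$ with $w=N^{-1}\sum_jm_jv_j\phi_j$. Let $w^\circ$ be $w$ with $m_1$ set to zero. We have

$$h_1=\langle\phi_1,w^\circ\rangle+\int_0^{m_1}(Jh)_{11}\big|_{m_1=t}\,dt.\tag{7}$$

By the domination used in Step 1 and exchangeability, the integral has $L^q$ norm at most $\delta^{-1/q}\|Jh\|_{S_q}$.

By (2), $w^\circ$ is independent of $(\phi_1,m_1)$. Since $\mathbb P(m_1=0)=\delta$,

$$\mathbb E|\langle\phi_1,w^\circ\rangle|^q\le(\kappa q)^q\,\mathbb E|w^\circ|^q\le(\kappa q)^q\delta^{-1}\mathbb E|w|^q.$$

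The identity $|w|^2=N^{-1}\sum_jm_jv_jh_j$ gives $\||w|\|_{L^q}^2\le\|v\|_q\|h\|_q$. Consequently,

$$\|h\|_q\le\kappa q\,\delta^{-1/q}\sqrt{\|v\|_q\|h\|_q}+\delta^{-1/q}\|Jh\|_{S_q}.$$

Young's inequality turns this into

$$\|h\|_q\le\kappa^2q^2\delta^{-2/q}\|v\|_q+2\delta^{-1/q}\|Jh\|_{S_q}.$$

Together with Step 2, this proves (ii). ∎

### A.2. Proof of Corollary 2

Write $\mathbf v=(v^1,\dots,v^k)$ and $[\mathbf v]_q=\sum_j[v^j]_q$. The chain rule $Jf(\mathbf v)=\sum_j\operatorname{diag}(\partial_jf(\mathbf v))Jv^j$ and Hölder's inequality give

$$[f(\mathbf v)]_q\le\big\|(|f|+|\nabla f|)(\mathbf v)\big\|_{2q}\,(1+[\mathbf v]_{2q}).\tag{8}$$

We argue by induction on the formula. Marks have bounded moments and zero Jacobian. If $|f|+|\nabla f|\le C(1+|z|)^a$ for an integer $a\ge1$, then (8) is at most $C(1+[\mathbf v]_{2aq})^{a+1}$, and we use the induction hypothesis with $s/(a+1)$. For $\mathsf Gv$, increase $q$ until $2/q\le s/2$, then use Theorem 1(ii) and the hypothesis with $s/2$. In both cases the new exponent of $\Lambda$ is independent of $q$ and $s$. ∎

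### A.3. Proof of Lemma 3

Consider families of random vectors $\xi$ indexed by $\delta$, with all bounds uniform in $N$, $d\le\gamma N$ and the law. Call $\xi$ *moderate* if $\|\xi\|_q\le C_{q,s}\delta^{-s}$ for all $q$ and $s>0$. Call it *small* if for every $q$ there is $c_q>0$ with $\|\xi\|_q\le C_q\delta^{c_q}$.

The product of a small and a moderate family is small. A moderate family with $\|\xi\|_2\le C\delta^c$ is small, since $\|\xi\|_q^q\le\|\xi\|_2\|\xi\|_{2q-2}^{q-1}$.

*(Step 1: Comparing two weight vectors.)* Suppose that $\mathbf 1-m$ and $\mathbf 1-m'$ are small, and that every expression is moderate at both $m$ and $m'$. We show by induction that $v(m)-v(m')$ is small for every $v$.

For marks there is nothing to prove. For coordinatewise maps, use $|f(z)-f(z')|\le C(1+|z|+|z'|)^a|z-z'|$. For $\mathsf Gv$, put

$$e=m\,v(m)-m'v(m'),\qquad h=(\mathsf Gv)(m),\qquad h'=(\mathsf Gv)(m').$$

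Then $e$ is small and $h-h'=Ge$. Since $G$ is symmetric,

$$|h-h'|^2=\langle e,G(mh)-G(m'h')\rangle+\langle h-h',(\mathbf 1-m)h-(\mathbf 1-m')h'\rangle.$$

The vectors $G(mh)$ and $G(m'h')$ are values of the expression $\mathsf G\mathsf Gv$, so they are moderate. Each inner product therefore pairs a small vector with a moderate one. Dividing by $N$ and taking expectations gives $\|h-h'\|_2\le C\delta^c$, so $h-h'$ is small.

*(Step 2: Weights from $\nu_\delta$.)* Take independent weight vectors $m^{(j)}$ with laws $\nu_{2^{-j}\delta}^{\otimes N}$ for $j\ge0$. Corollary 2 and Step 1 give

$$\|v(m^{(j)})-v(m^{(j+1)})\|_q\le C(2^{-j}\delta)^c.$$

For fixed $N$, the Borel–Cantelli lemma shows that almost surely $m^{(j)}=\mathbf 1$ for all large $j$. Summing over $j$ and applying Fatou's lemma gives $\|v(m^{(0)})-v(\mathbf 1)\|_q\le C\delta^c$. Taking $\delta=1/4$ gives $\|v(\mathbf 1)\|_q\le C$.

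*(Step 3: Bernoulli weights.)* Regard these weights as an additional mark. Then $v(m)$ is an unweighted expression, and Step 2 bounds its norms uniformly in $\delta$. Hence Step 1 applies with $m'=\mathbf 1$.

Finally, $|w_v(\mathbf 1)|^2=N^{-1}\langle v(\mathbf 1),(\mathsf Kv)(\mathbf 1)\rangle$ and

$$|w_v(m)-w_v(\mathbf 1)|^2=N^{-1}\big\langle m\,v(m)-v(\mathbf 1),\ (\mathsf Kv)(m)-(\mathsf Kv)(\mathbf 1)\big\rangle.$$

The assertions about $w_v$ follow by Hölder's inequality. ∎

### A.4. Proof of Proposition 4

We need a form of the weighted approximation theorem of Bernstein (1924), and include its standard proof.

**Lemma 12.** For $f\in C_c^\infty(\mathbb R^k)$ and $b,\eta>0$, there is a polynomial $\pi$ such that $|f-\pi|+|\nabla f-\nabla\pi|\le\eta e^{b|z|}$ on $\mathbb R^k$.

*Proof.* Consider the Banach space of complex $C^1$ functions with norm $\sup_ze^{-b|z|}(|g|+|\nabla g|)$. Let $\Phi$ be a continuous linear functional that vanishes on polynomials.

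For $\omega\in\mathbb R^k$, the function $s\mapsto\Phi(e^{is\langle\omega,\cdot\rangle})$ is holomorphic on the strip $|\operatorname{Im}s||\omega|<b$. All its derivatives vanish at zero, so it vanishes at $s=1$. The Fourier inversion integral for $f$ converges in the Banach space, and hence $\Phi(f)=0$. Apply the Hahn–Banach theorem and take real parts. ∎

We now prove the proposition. Define the seminorms

$$[v]_q^*=\limsup_{N\to\infty}\ \sup_{d\le\gamma N}\ \sup_{\mathcal P_1(d,\kappa)}[v]_q.$$

They are finite by Corollary 2 and nondecreasing in $q$. Closures below refer to these seminorms.

*(Step 1: Continuity.)* The linear operations $\mathsf K$ and $\mathsf A$ are continuous by Theorem 1(ii). For regular $f$, apply the mean value theorem to $f$ and $\nabla f$. The chain rule and Hölder's inequality then give

$$[f(\mathbf v)-f(\mathbf v')]_q\le C(1+[\mathbf v]_Q+[\mathbf v']_Q)^a[\mathbf v-\mathbf v']_Q$$

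for some $a,Q$ depending on $f,q$. Thus coordinatewise maps, including products, are continuous too.

*(Step 2: Truncation.)* Write $\mathsf K_Bv=\chi_B\mathsf K(\chi_Bv)$. Call an expression *tame* if it is built from the original marks by the operations

$$f(\mathbf v),\qquad\mathsf Af(\mathbf v),\qquad\mathsf K_Bf(\mathbf v),\qquad\text{with }f\in C_c^\infty.$$

We claim that every expression lies in the closure of the tame ones.

For regular $f$, set $f_R(z)=f(z)\zeta(z/R)$, where $\zeta\in C_c^\infty$ equals one on the unit ball. For $R\ge1$ and some $a$,

$$|f-f_R|+|\nabla(f-f_R)|\le C(1+|z|)^a/R.$$

So $f_R(\mathbf v)\to f(\mathbf v)$ by (8). This includes the case where $f$ is the identity. Next, Markov's inequality gives $[1-\chi_B]_q\le(4\kappa^2/B)^{1/q}$, so $\mathsf K_Bv\to\mathsf Kv$ by Step 1. The claim follows by induction: first truncate the outermost operation, then approximate its arguments using Step 1.

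*(Step 3: Tails of tame expressions.)* We show that for tame $v$ there are an event $\mathcal E$ and a random variable $S\ge0$ such that

$$|v_1|\le C(1+S)\text{ on }\mathcal E,\qquad\|S\|_{L^j}\le\kappa j\ \ (j\ge1),\qquad\mathbb P(\mathcal E^c)\le2e^{-c\sqrt N}.\tag{9}$$

This is immediate for marks and for the bounded expressions $f(\mathbf v)$ and $\mathsf Af(\mathbf v)$. It remains to treat $v=\mathsf K_Bf(\mathbf v)$.

Put $K_B=\operatorname{diag}(\chi_B)K\operatorname{diag}(\chi_B)$, and let $B'$ be the largest truncation level in $v$. Apply Lemma 11 to the vectors $\chi_{B',i}X_i$ with $M=\max\{N,d\}\le\gamma N$, padding with zero coordinates or further independent copies. We obtain an event $\mathcal E$ of the required probability on which $\|K_{B'}\|_{\rm op}\le C$. The same bound holds at smaller levels, since those matrices are compressions of $K_{B'}$.

Formula (6) holds for $\mathsf K_B$ with $G=K_B$. All the nonlinearities and their gradients are bounded. By induction, on $\mathcal E$ we therefore have $\|Jv(m)\|_{\rm op}\le C$ for every $m\in[0,1]^N$.

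Now use (7) with $\phi_i=\chi_{B,i}X_i$. On $\mathcal E$ the integral is bounded, and $|w^\circ|^2\le\|K_B\|_{\rm op}\|f\|_\infty^2\le C$. Take $S=|\langle X_1,w^\circ/|w^\circ|\rangle|$, with $S=0$ if $w^\circ=0$. Since $w^\circ$ is independent of $X_1$, this proves (9).

*(Step 4: Polynomials.)* Let $\mathbf v$ be a tuple of tame expressions, let $f\in C_c^\infty$, and fix $q$. Let $\mathcal E$ be the intersection of the events (9) for the components of $\mathbf v$. The moment bound in (9) implies $\mathbb Ee^{S/(2e\kappa)}\le2$. By Hölder's inequality there is $b>0$ such that $\mathbb E[e^{2qb|\mathbf v_1|}1_{\mathcal E}]\le C$.

Choose $\pi$ by Lemma 12 and apply (8) to $f-\pi$. The contribution of $\mathcal E$ is at most $C\eta$, with $C$ independent of $\eta$. By Corollary 2 and the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is at most $C_\pi\mathbb P(\mathcal E^c)^{1/(4q)}$, which vanishes as $N\to\infty$. Hence

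$$[f(\mathbf v)-\pi(\mathbf v)]_q^*\le C\eta.$$

Polynomial expressions are closed under polynomials, $\mathsf A$ and $\mathsf K_B$. Induction and Step 1 now show that every tame expression lies in their closure. Together with Step 2, this proves the proposition. ∎

## Appendix B. Proofs of the results in Section 4

### B.1. Proof of Theorem 5

*(Step 1: Approximation.)* Choose $\delta$ by Lemma 3, and then $\tilde v$ by Proposition 4, so that $\|\tilde v(m)-v(m)\|_2$ and $\|(\mathsf Av)(m)-(\mathsf Av)(\mathbf 1)\|_2$ are both at most $\varepsilon/4$. Then

$$\mathbb E|\widetilde F_N-F_N|\le\varepsilon/2\qquad\text{for }N\ge\max\{N_0,d/\gamma\}.\tag{10}$$

From now on, $\delta$ and $\tilde v$ are fixed.

*(Step 2: Unbiasedness.)* Write $\xi_i=(X_i,U_i,m_i)$. By induction, the $i$th entry of a polynomial expression is a finite sum of terms

$$N^{-k}\sum_{j_1,\dots,j_k}g(\xi_i,\xi_{j_1},\dots,\xi_{j_k}),$$

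where $g$ does not depend on $N$, and $k$ is bounded in terms of the formula. Hence $\widetilde F_N$ is a finite sum of V-statistics whose orders lie between one and some constant $p$.

In a V-statistic of order $k$, group the index tuples by their pattern of equalities. A pattern with $l\ge1$ distinct indices contributes to the expectation a multiple of $N(N-1)\cdots(N-l+1)/N^k$, with a coefficient independent of $N$. This is a polynomial in $1/N$ of degree less than $k$.

Thus $\mathbb E\widetilde F_N$ is a polynomial in $1/N$ of degree less than $p$, for all $N\ge1$. Formula (4) is Lagrange interpolation at $p$ points, so $\mathbb E\widehat F_N=\mathbb E\widetilde F_N$.

*(Step 3: Fluctuations.)* Theorem 1(i) and Corollary 2 place no restriction on $d/N$. They give a constant $D\ge1$ such that, at every sample size $M$,

$$\operatorname{Var}(\widetilde F_M)^{1/2}\le C(1+d/M)^DM^{-1/4}.\tag{11}$$

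Set $c=1/(8D+1)$. Then $n\ge d^{1-c}$ implies $d/n\le n^{1/(8D)}$, so (11) is at most $Cn^{-1/8}$ for $M=b,2b,\dots,pb$. For $N\ge n$, each product in (4) has absolute value at most $p^{2p}$. Therefore

$$\mathbb E\sup_{N\ge n}|\widehat F_N-\mathbb E\widetilde F_N|\le Cn^{-1/8}.$$

For $N\ge\max\{n,d/\gamma\}$, inequality (11) also gives $\mathbb E|\widetilde F_N-\mathbb E\widetilde F_N|\le Cn^{-1/4}$. Combining these two bounds with (10) proves (3) for large $n_0$. ∎

### B.2. Proof of Theorem 6

Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Given $u$, let $Z_i=h_iu+g_i$, where the $h_i\sim\mu$ and $g_i\sim\mathcal N(0,I)$ are independent. Write $Q_\mu$ for the law of $(Z_1,\dots,Z_n)$ after averaging over $u$. Below, $\Gamma$ denotes a standard normal variable.

**Lemma 13.** Let $p\ge2$ be an integer, $H\ge1$ and $n\ge\sqrt d$. Suppose that $\mu_0$ and $\mu_1$ have the same moments of orders less than $p$, and $p$th absolute moments at most $H^p$. Then

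$$\operatorname{TV}(Q_{\mu_0},Q_{\mu_1})\le6n\,(2H^4n/d)^{p/2}.$$

*Proof.* We change the law of one $h_j$ at a time. For each change, we reveal the other $h_i$, which can only increase the distance. The law of $(Z_i,h_i)_{i\ne j}$ is unaffected by the change. Let $\Pi$ be the posterior of $u$ given these variables, and put

$$\Delta=\mu_1-\mu_0,\qquad S=\sum_{i\ne j}h_i^2,\qquad R^2=\frac d{S+\sqrt d}.$$

Relative to $\mathcal N(0,I)$, the two conditional densities of $Z_j$ differ by

$$\iint e^{t\langle u,z\rangle-t^2/2}\,\Delta(dt)\,\Pi(du).$$

The part with $|t|>R$ has $L^1$ norm at most $2H^pR^{-p}$.

For the remaining part, let $b_l=\int_{|t|\le R}t^l\Delta(dt)$. We have $|b_l|\le2H^pR^{l-p}$ for every $l\ge0$. For $l\ge p$ this is immediate, and for $l<p$ it follows from $b_l=-\int_{|t|>R}t^l\Delta(dt)$. With $u,u'$ independent draws from $\Pi$, the squared $L^2$ norm of this part is

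$$\mathbb E_{u,u'}\sum_{l\ge0}\frac{b_l^2\langle u,u'\rangle^l}{l!}\le4H^{2p}R^{-2p}\,\mathbb E_{u,u'}e^{R^2|\langle u,u'\rangle|}.$$

Now fix $(h_i)_{i\ne j}$, average over $(Z_i)_{i\ne j}$, and set $s=S/d$. The posterior is a product measure, and the posterior mean of $\sqrt d\,u_l$ is $\tanh(d^{-1/2}\sum_{i\ne j}h_iZ_{il})$. Hence the variables $d\,u_lu_l'$ are i.i.d. signs with mean

$$\mathbb E\tanh^2(s+\sqrt s\,\Gamma)\le\min\{1,s+s^2\}\le2s.$$

Hoeffding's lemma gives

$$\mathbb Ee^{R^2|\langle u,u'\rangle|}\le2\exp\big(2R^2s+R^4/(2d)\big)\le2e^{5/2}<25.$$

One change thus costs at most $6H^p\,\mathbb ER^{-p}$ in total variation. By Minkowski's inequality,

$$\mathbb ER^{-p}\le\big((nH^2+\sqrt d)/d\big)^{p/2}\le(2H^2n/d)^{p/2}.$$

Summing over $j$ proves the lemma. ∎

*(Step 1: Reduction.)* Take independent uniform signs $Y_i$ and set $X_i=Y_iZ_i$. The labelled sample carries the same information as $(Z_i)$, and $\|\langle e,X\rangle\|_{L^q}\le\|h\|_{L^q}+\sqrt q$ for unit $e$.

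Suppose that $\mu$ is fixed, with mean one and finite variance. At $N=d$, we have $\langle w_d,u\rangle\to1$ and $|w_d|\to\sqrt2$ in $L^1$, uniformly in $u$. Since $\ell$ is Lipschitz,

$$R_d\to\int\psi\,d\mu\quad\text{in }L^1,\qquad\text{where }\psi(t)=\mathbb E\ell(t+\sqrt2\,\Gamma).$$

By Le Cam's two-point argument, it suffices to find $\mu_0,\mu_1$ with mean one, the required tails and different integrals of $\psi$, such that $\operatorname{TV}(Q_{\mu_0},Q_{\mu_1})\to0$. We may then take $\varepsilon$ to be a quarter of the difference of the integrals.

We construct laws $\rho_0,\rho_1$ with a common mean $a$, and let $\mu_j$ be the equal mixture of $\rho_j$ and the point mass at $2-a$. Total variation is nondecreasing in $n$, so we may assume $n\ge\sqrt d$.

*(Step 2: Heavy tails.)* We use the product of Ingham (1934). Choose $a_j=a_1j^{-1/\alpha}$ with $2\sum_ja_j=1$, which is possible because $\alpha<1$. Define a probability density by

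$$\varrho(t)\propto\prod_{j\ge1}\Big(\frac{\sin a_jt}{a_jt}\Big)^2.$$

Each factor with $j\le(a_1|t|/e)^\alpha$ is at most $e^{-2}$, so $\varrho(t)\le Ce^{-c|t|^\alpha}$. The Fourier transform of $\varrho$ is proportional to the density of a sum of independent uniform variables. It is nonnegative, smooth and supported in $[-1,1]$.

It follows that $g(t)=\varrho(t)\cos2t$ has a smooth, nonnegative, nonzero Fourier transform supported in $1\le|\omega|\le3$. In particular, all moments of $g$ vanish. Let $\rho_0,\rho_1$ have densities $\varrho\pm g$, so that they share all their moments.

Write $g=G''$, where $G$ is the Schwartz function with $\widehat G=-\widehat g/\omega^2$. The function $\psi''$ is the logistic density convolved with $\mathcal N(0,2)$. Integration by parts and Parseval's identity give

$$\int g\psi=\int G\psi''=-\frac1{2\pi}\int\frac{\widehat g(\omega)}{\omega^2}\,\frac{\pi\omega}{\sinh\pi\omega}\,e^{-\omega^2}\,d\omega<0.$$

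So the two integrals of $\psi$ differ. Apply Lemma 13 with $p=\lceil4\log d\rceil$ and $H=C_\alpha p^{1/\alpha}$. If $n\le d/(2eH^4)$, the total variation is at most $6/d$. This proves (i).

*(Step 3: Light tails.)* We may assume $c<1/2$. Put $p=\lceil2/c\rceil$. The function $\psi$ is real analytic and is not a polynomial, so $\psi^{(p)}$ is nonzero somewhere in $(-1,1)$. Hence some finite difference

$$\sum_{j=0}^p(-1)^j\binom pj\psi(t+j\eta)$$

with nodes in $[-1,1]$ is nonzero. Let $\rho_0$ and $\rho_1$ put mass $2^{1-p}\binom pj$ at $t+j\eta$ for even and odd $j$, respectively. Their moments of orders less than $p$ agree, and their integrals of $\psi$ differ.

Here $|h|\le3$, so the laws belong to $\mathcal P_2(d,4)$. Lemma 13 bounds the total variation by $6d^{1-c}(162\,d^{-c})^{p/2}$, which tends to zero. This proves (ii). ∎

## Appendix C. Proofs of the results in Section 5

We use the following consequence of the triangle inequality. A family is polynomially predictable if, for every $\kappa,\gamma$ and $\eta>0$, it lies within $\eta$ in $L^1$ of a polynomially predictable family, uniformly over large $N$, $d\le\gamma N$ and the law.

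### C.1. Proof of Proposition 7

Use $Y$, $W^1X$ and $(I_t)_t$ as marks, and replace $\kappa$ by $2\kappa$. The estimator can compute or generate all of them. By (5), the preactivations $H_i^t=W^tX_i$ satisfy

$$H_i^{t+1}=(1-\eta_t\lambda)H_i^t-\eta_t\sum_jK_{ij}I_{jt}\nabla_hL(H_j^t,\theta^t,Y_j).$$

The update of $\theta^t$ has the same form with $A$ in place of $K$. Thus each coordinate of $H^t$, and each coordinate of $\theta^t$ viewed as a constant vector, is an expression. The training loss is a Gram statistic, and Theorem 5 applies.

For the test risk, write $(W,\theta)$ for the output and $\bar{\mathcal R}$ for the risk under $\bar L$. Draw independent $\beta_i\sim\text{Bernoulli}(1-\delta)$, and let $(W',\theta')$ be the output when $I_{it}$ is replaced by $\beta_iI_{it}$.

Each row of $W$ is a fixed multiple of the corresponding row of $W^1$ plus $w_v(\mathbf 1)$, for some expression $v$. The same row of $W'$ has $w_v(\beta)$ in place of $w_v(\mathbf 1)$. By Lemma 3, both outputs have bounded moments, and their distance is at most $C\delta^c$ in $L^2$.

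By the regularity of $\bar L$ and the moment assumptions, $\bar{\mathcal R}$ has a local Lipschitz constant that grows polynomially in $\|W\|_F+|\theta|$, uniformly in $d$. Hence

$$\mathbb E|\bar{\mathcal R}(W,\theta)-\bar{\mathcal R}(W',\theta')|\le C\delta^c.$$

With $\beta$ as a further mark,

$$F_N=\frac1{\delta N}\sum_i(1-\beta_i)\bar L(W'X_i,\theta',Y_i)$$

is a Gram statistic. Conditionally on $\beta$, the minibatch indicators and the observations with $\beta_i=1$, the output $(W',\theta')$ is fixed and the other observations are i.i.d. from the data law. Let $M$ be their number. The conditional mean of $F_N$ is $\frac M{\delta N}\bar{\mathcal R}(W',\theta')$, and its expected conditional variance is at most $C/(\delta^2N)$. Also $\mathbb E(M/(\delta N)-1)^2\le1/(\delta N)$. Therefore

$$\mathbb E|F_N-\bar{\mathcal R}(W',\theta')|\le\frac C{\delta\sqrt N}.$$

Choose $\delta$ small, and then $N$ large. ∎

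### C.2. Proof of Proposition 8

Let $\ell_\sigma(t)=\mathbb E\ell(t+\sigma\Gamma)$. This function is regular, convex and 1-Lipschitz, and $|\ell_\sigma-\ell|\le\sigma$. Let $w^*$ minimize the objective with $\ell_\sigma$ in place of $\ell$. Adding the strong convexity inequalities for the two objectives gives $|w^*-\widehat w_N|^2\le2\sigma/\lambda$.

Both empirical losses are Lipschitz in $w$ with constant

$$G=\sup_{|e|\le1}\frac1N\sum_i|\langle e,X_i\rangle|.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\|G\|_{L^2}\le\kappa+4(\mathbb E|X|^2/N)^{1/2}\le\kappa+8\kappa\sqrt\gamma.$$

Run gradient descent on the smoothed objective from $w^1=0$ with $\eta_t=1/(\lambda t)$. This is an instance of (5), and we follow the analysis of Rakhlin et al. (2012). By induction $|w^t|\le G/\lambda$, so the gradient of the objective at $w^t$ has norm at most $2G$. Strong convexity gives

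$$|w^{t+1}-w^*|^2\le(1-2/t)|w^t-w^*|^2+\frac{4G^2}{\lambda^2t^2}.$$

Induction from $t=2$ yields $|w^t-w^*|^2\le8G^2/(\lambda^2t)$.

The population losses are $\kappa$-Lipschitz in $w$. Therefore the training loss and test risk of $w^{T+1}$ under $\ell_\sigma$ differ from those of $\widehat w_N$ under $\ell$ by at most

$$C\Big(\sigma+\sqrt{\sigma/\lambda}+\frac1{\lambda\sqrt T}\Big)$$

in $L^1$. Take $\sigma$ small and $T$ large, and apply Proposition 7. ∎

### C.3. Proof of Proposition 9

Assign each observation independently to one of $T$ blocks, uniformly at random, and process the blocks in order. The assignment is independent of the data, so the law of $V_N$ is unchanged. We condition on the block sizes $N_1,\dots,N_T$.

Let $\pi(i)$ be the number of observations before the block that contains $i$. Define $V_0'=V_0$ and

$$V_i'=V_{i-1}'-\frac\tau N\varphi(V'_{\pi(i)}X_i,Y_i)X_i^\top.$$

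Then $V_N'$ is the output of (5) with disjoint minibatches, $\eta_t=\tau$, $\lambda=0$ and $\theta$ absorbed into the loss.

For fixed matrices $V,V'$, put $\Xi=(\varphi(VX,Y)-\varphi(V'X,Y))X^\top$. The Lipschitz condition and the moment assumptions give

$$\|\mathbb E\Xi\|_F\le C\|V-V'\|_F,\qquad\mathbb E\|\Xi\|_F^2\le Cd\,\|V-V'\|_F^2.$$

Split $V_i-V_i'$ into its predictable and martingale parts. Since $d\le\gamma N$,

$$\mathbb E\|V_i-V_i'\|_F^2\le\frac CN\sum_{j\le i}\Big(\mathbb E\|V_{j-1}-V_{j-1}'\|_F^2+\mathbb E\|V_{j-1}'-V_{\pi(j)}'\|_F^2\Big).$$

The same decomposition and the boundedness of $\varphi$ show that the last expectation is at most $CN_t/N$ when $j$ lies in block $t$. Grönwall's inequality gives $\mathbb E\|V_N-V_N'\|_F^2\le C\sum_t(N_t/N)^2$. Averaging over the block sizes bounds this by $C(1/T+1/N)$, with $C$ independent of $T$.

The test risk is Lipschitz in $V$ because $\varphi$ is bounded. Take $T$ large and apply Proposition 7. ∎
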